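# Descriptive Patterns with Kleene Star or Zeroing Cannot Be Computed

Claude

*Autonomous unpublished manuscript*

Fix a finite alphabet of at least two letters, and allow only non-null strings to be substituted into patterns. A *star pattern* may contain, besides constants and variables $x$, symbols $x^*$ standing for a positive power of the value of $x$. A *zero pattern* may contain symbols $x^\circ$ standing for the value of $x$ with all its letters replaced by 0. A pattern is *descriptive of* a finite sample if its language is minimal among the languages of its kind that contain the sample. Angluin showed how to compute a descriptive ordinary pattern, and proposed both extensions. The main result is that in neither extension is there an algorithm for finding a descriptive pattern, even when the number of variables is bounded by a suitable constant depending on the alphabet. The oracles that solve the problem are exactly those that compute a complete consistent extension of Peano arithmetic. In both extensions language equivalence is undecidable, and no conservative machine guessing patterns of the same kind infers the languages from positive data.

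## 1. INTRODUCTION

This paper asks how far the notion of a pattern can be enriched before it becomes impossible to fit a pattern to a finite set of strings. In the setting of Angluin [1], a pattern is a string of constants and variables, and it generates the strings obtained by giving non-null values to the variables. The task is to find a pattern whose language contains a given sample and is minimal with this property. Theorem 4.1 of [1] solves the task effectively.

Section 7 of [1] suggests applying operations to the variables. One suggestion is Kleene star: the pattern $x1x^*$ generates 01000 and 1011010. Another is to allow operations that preserve length, and two are named, reversal and the replacement of every letter by 0. We call the latter *zeroing* and write it $x^\circ$, so that $x1x^\circ$ generates 110 and 1011000.

These extensions look harmless. Membership remains decidable, and each sample is generated by finitely many patterns up to renaming, all of which can be listed. One has only to select a minimal entry from the list. We show that with star, and with zeroing, no algorithm can make the selection. This holds over every finite alphabet of at least two letters. Substitutions are nonerasing throughout, as in [1], so $x^*$ is never null.

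Section 2 contains definitions. Sections 3 and 4 build a pattern that detects errors in computations. Section 5 uses it to attach to each machine input two patterns that differ by an exchange of two symbols. Their languages are equal if the machine runs forever. Otherwise one is strictly smaller, and the machine's answer determines which. We also show that no third pattern offers a way around the choice. Section 6 deduces the unsolvability of the problem, determines exactly which oracles solve it, and treats inductive inference. It also shows that descriptive patterns *can* be computed for every length-preserving homomorphism or antihomomorphism other than reversal and the maps that send all letters to a single letter. Section 7 lists some limits of the results.

For ordinary patterns, containment was proved undecidable by Jiang, Salomaa, Salomaa, and Yu [7]. The result was extended to fixed alphabets by Freydenberger and Reidenbach [5], to boundedly many variables by Bremer and Freydenberger [3], and to constant-free patterns over two letters by Saarela [12]. From [3, 5, 7] we take the device of listing the possible errors in a computation and letting selector variables choose one. Imitating constants by variables is an idea of [12], used for larger alphabets by Nowotka and Wiedenhöft [11]. The latter authors proved equivalence undecidable for nonerasing patterns with both regular constraints and length constraints. Jansen, Nowotka, Pirotton, Wambsganz, and Wiedenhöft [6, Section 3.1] conjectured that nonerasing equivalence is decidable when variables are linked by the star relation. Corollary 5.4 refutes this.

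Undecidability of a comparison problem does not by itself prevent finding a minimal language. Ordinary patterns show this, since a descriptive one can be found although containment is undecidable. Our interest in the search problem comes from inductive inference, where descriptive patterns are the guesses that never overgeneralize. Angluin [2] showed, using a specially constructed family, that a class may be inferable from positive data without being conservatively inferable. Koshiba [9] gave a sufficient condition for conservative inference that uses decidable equivalence. Star patterns and zero patterns exhibit the separation when the guesses are required to be patterns of the same kind.

## 2. DEFINITIONS

The alphabet is $\Sigma=\{0,1,\dots,\sigma-1\}$, where $\sigma\ge2$, and $X$ is a countably infinite set of variables. An *ordinary pattern* is a non-null string over $\Sigma\cup X$. A *substitution* is a homomorphism $h$ that fixes the letters of $\Sigma$ and maps every other symbol into $\Sigma^+$.

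A *star pattern* may also contain the *marked* symbols $x^*$, for $x\in X$. Substitutions must then satisfy
$$h(x^*)\in\{h(x),\,h(x)^2,\,h(x)^3,\dots\}.$$
All occurrences of $x^*$ receive the same string.

If $\varphi:\Sigma^+\to\Sigma^+$ is computable and preserves length, a *$\varphi$-pattern* may contain the marked symbols $x^\varphi$, and substitutions must satisfy $h(x^\varphi)=\varphi(h(x))$. A *zero pattern* is a $\varphi$-pattern for $\varphi(w)=0^{|w|}$, and in this case we write $x^\circ$ for $x^\varphi$. A variable may occur marked, unmarked, or both, and it counts once toward the *number of variables*.

The *language* $L(p)$ is the set of images of $p$ under substitutions. Its shortest strings have length $|p|$, and we denote the set of them by $L_0(p)$. Whether $w\in L(p)$ is decidable, since only values of length at most $|w|$ need be tried. Up to renaming of variables, finitely many patterns of each kind generate a given string.

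A *sample* is a finite nonempty subset of $\Sigma^+$. Given a class $Q$ of patterns, $p\in Q$ is *descriptive of $S$ within $Q$* if $S\subseteq L(p)$ and no $q\in Q$ has $S\subseteq L(q)\subsetneq L(p)$.

The *skeleton* of a star pattern is obtained by deleting its stars. The skeleton of a zero pattern is obtained by replacing each marked symbol by 0.

LEMMA 2.1. *Two star patterns, or two zero patterns, with the same language have the same skeleton up to renaming of variables.*

*Proof.* A pattern and its skeleton have the same shortest strings. As in [1, Lemma 3.2], these strings determine an ordinary pattern. A position holds the constant $c$ exactly when all of them have $c$ there, and two other positions hold the same variable exactly when they agree in all of them. ∎

Let $\psi_0,\psi_1,\dots$ be a standard enumeration of the partial recursive functions, and put
$$I_1=\{i:\psi_i(i)=0\},\qquad I_2=\{i:\psi_i(i)=1\}.$$
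A *separator* is a set that contains $I_1$ and is disjoint from $I_2$. No separator is recursive. An oracle computes a separator if and only if it computes a complete consistent extension of Peano arithmetic [13], and some such oracles do not compute the halting problem [8].

## 3. A PATTERN THAT TESTS A DISJUNCTION

The first lemma lets a variable serve as a delimiter.

LEMMA 3.1. *Let $\zeta=10^k1$ with $k\ge1$, and let*
$$T=\zeta\,\zeta\,U_1\,\zeta\,U_2\,\zeta\cdots U_J\,\zeta\,Y,$$
*where none of the possibly null strings $U_1,\dots,U_J,Y$ contains $0^k$. If $\delta$ is non-null and $\delta\,\delta\,w_1\,\delta\,w_2\,\delta\cdots w_J\,\delta$ is a prefix of $T$, then $\delta=\zeta$ and $w_j=U_j$ for all $j$.*

*Proof.* The string $\delta$ begins with 1. If $|\delta|\le k+1$, its second copy can begin only at position $k+2$. Then the first copy begins with 10 and the second with 11, which is impossible. So $\delta$ begins with $\zeta$.

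The only occurrences of $\zeta$ in $T$ are the $J+2$ displayed ones. The $J+2$ copies of $\delta$ therefore begin at these occurrences, in order. The first two give $\delta=\zeta$, and the rest follows. ∎

A *clause* with $f$ components is an $f$-tuple of ordinary patterns. A tuple $F=(F_1,\dots,F_f)$ of non-null strings *satisfies* the clause if a single substitution maps its $j$th component to $F_j$ for every $j$.

Fix a nonempty finite set $\Gamma$ of constant-free clauses $(\gamma_{i1},\dots,\gamma_{if})$, $1\le i\le m$. Rename variables so that different clauses share none. Choose $R\ge5$ with $R\ge|\gamma_{ij}|+2$ for all $i,j$.

Given strings $a,b$ and a tuple $F$, the following table defines $J=f+m+2$ *sources* $U_1,\dots,U_J$ and corresponding *tests* $V_1,\dots,V_J$. The symbols $s_i,t_j,t'_j,v_i,v_0,v'_0$ are new variables.

| | source | test |
|---|---|---|
| (1) for $1\le j\le f$ | $a^{mR+1}\,b\,F_j\,a^R\,b\,a^{mR+1}$ | $t_j\,(s_1\gamma_{1j}s_1)\cdots(s_m\gamma_{mj}s_m)\,t'_j$ |
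| (2) for $1\le i\le m$ | $a^R\,b\,b$ | $s_i\,v_i$ |
| (3) | $a^{R+m}\,b\,a^m$ | $v_0\,s_1\cdots s_m\,v'_0$ |
| (4) | $a^{m+1}$ | $v_0\,v'_0$ |

With one more new variable $t_0$, define
$$B=t_0\,t_0\,V_1\,t_0\,V_2\,t_0\cdots V_J\,t_0 .$$
Put $\ell=|B|+(m+2)R$ and $\#=b\,a^\ell\,b$, and define
$$A(a,b;F)=\#\,\#\,U_1\,\#\,U_2\,\#\cdots U_J\,\# .$$
The pattern $B$ is constant-free and does not depend on $a$, $b$, or $F$. The definition of $A$ also makes sense when its arguments are patterns, and it commutes with substitution.

LEMMA 3.2.

(a) *If $F$ satisfies a clause of $\Gamma$, then $A(a,b;F)\in L(B)$ for all $a,b\in\Sigma^+$.*

(b) *Suppose no component of $F$ contains $0^5$, and let $T=A(0,1;F)\,Y$ with $Y\in1^*$. Then $T$ has the form required in Lemma 3.1, with $k=\ell$. If a prefix of $T$ belongs to $L(B)$, then $F$ satisfies a clause of $\Gamma$.*

*Proof.* (a) Suppose $F$ satisfies clause $i$, and give the variables of that clause the values that show this. Map $t_0$ to $\#$ and $s_i$ to $a^Rb$. Map every other $s_k$, and every variable of every other clause, to $a$.

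In row (1), the factor $s_i\gamma_{ij}s_i$ becomes $a^RbF_ja^Rb$. The other parenthesized factors use at most $(m-1)R$ copies of $a$ on either side, leaving positive powers of $a$ for $t_j$ and $t'_j$. In row (2), map $v_i$ to $b$ and each other $v_k$ to $a^{R-1}bb$. In rows (3) and (4), map $v_0$ to $a^{m-i+1}$ and $v'_0$ to $a^i$. Each test is now mapped to its source.

(b) Every run of 0's in a source has length at most $\max(mR+1,R+4,R+m)<\ell$. This gives the first assertion.

Suppose $h(B)$ is a prefix of $T$. By Lemma 3.1, $h$ maps each test to its source. Row (4) shows that $h(v_0)$ and $h(v'_0)$ contain no 1, so by row (3) some $h(s_i)$ contains a 1. By row (2), this $h(s_i)$ is a proper prefix of $0^R11$, so it equals $0^R1$. Since $R\ge5$, the string $0^R1$ occurs exactly twice in each source of row (1), once immediately before $F_j$ and once immediately after it. Hence $h(\gamma_{ij})=F_j$ for every $j$. ∎

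## 4. CLAUSES FOR COMPUTATIONS

We use the arithmetical coding of register machines due to Minsky [10] and Conway [4]. Fix a register machine with two halting states, numbered 1 and 2, which on input $i$ reaches halting state $\tau$ exactly when $i\in I_\tau$. Its instructions increment a register, or test a register for zero and decrement it if it is positive.

Assign distinct primes to the states and registers, and let $d$ be their product. The code of a configuration is the prime of its state times the product of the register primes, each raised to the contents of its register. Call a positive integer *final of type $\tau$* if the only state prime dividing it is that of halting state $\tau$. This property depends only on the residue modulo $d$.

Define $g$ on the positive integers as follows. If exactly one state prime divides $n$, and that state is not halting, obtain $g(n)$ by carrying out its instruction on the exponents of $n$. Otherwise let $g(n)=n$. The ratio $g(n)/n$ depends only on $n$ modulo $d$. Thus there are positive integers $\alpha_i,\beta_i$ such that
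$$g(dk+i)=\alpha_ik+\beta_i\qquad(k\ge0,\ 1\le i\le d).$$

Let $H_\tau$ be the set of $n\ge1$ for which some iterate $g^t(n)$, $t\ge0$, is final of type $\tau$. Since $g$ fixes final numbers, $H_1$ and $H_2$ are disjoint. The code of the initial configuration on input $i$ lies in $H_\tau$ if $i\in I_\tau$. Consequently, *every set containing $H_1$ and disjoint from $H_2$ computes a separator.*

A *history of type $\tau$ for $n$* is a string
$$0\,1^{n_0}\,0\,1^{n_1}\,0\cdots1^{n_t}\,0$$
in which $n_0=n$, each $n_{j+1}$ equals $g(n_j)$, and $n_t$ is final of type $\tau$. One exists if and only if $n\in H_\tau$. For strings $u,w$, put
$$K_1(u,w)=uuwu,\qquad K_2(u,w)=uwuu.$$
If $w$ contains a 1, then $0w\ne w0$, so $K_1(0,w)\ne K_2(0,w)$.

DEFINITION. A pair $(K,w)$ is *critical for $n$* if either $w=0$ and $K\in\{000,0000\}$, or, for some $\tau$, the string $w$ is a history of type $\tau$ for $n$ and $K=K_\tau(0,w)$.

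In a critical pair, neither string contains $0^5$, and $|K|\le|w|+3$.

LEMMA 4.1. *There is a finite set $\Gamma$ of constant-free clauses with $\sigma+4$ components such that the following hold for all $n\ge1$.*

(a) *Let $a_0,\dots,a_{\sigma-1},u,w\in\Sigma^+$ and $\tau\in\{1,2\}$. If*
$$(a_0,\dots,a_{\sigma-1},\,K_\tau(u,w),\,a_1^n,\,w,\,w)$$
*satisfies no clause of $\Gamma$, then $K_1(u,w)=K_2(u,w)$ or $n\in H_\tau$.*

(b) *If $(K,w)$ is critical for $n$, then $(0,\dots,\sigma-1,K,1^n,w,w)$ satisfies no clause of $\Gamma$.*

*Proof.* We first allow constants, and list conditions on a quadruple $(K,N,w,w)$. In each condition the strings $l,r,r',s,s',v,v'$ are existentially quantified and may be null.

For $1\le i\le d$, let $\mathrm{Run}_i(s,\rho)$ abbreviate the two equations
$$w=l\,0\,s\,1^i\,s^{d-1}\,0\,\rho,\qquad w=l\,0\,1\,s\,r'.$$
Together they imply $s1=1s$, so that $s\in1^*$. Conversely, if $s\in1^*$, the first equation implies the second for a suitable $r'$. Thus $\mathrm{Run}_i(s,\rho)$ says that $s\in1^*$ and that $w$ ends with $0\,1^{d|s|+i}\,0\,\rho$.

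The conditions are the following, with $i$ ranging from 1 to $d$.

- **C1.** $w=1r$, or $w=l1$, or $w=l00r$, or $w=lcr$ for a letter $c\notin\{0,1\}$.
- **C2.** $w=0$ and $K=lcr$ for a letter $c\ne0$.
- **C3.** $w=0v1r$ and $N=v$; or $w=0v0r$ and $N=v1v'$.
- **C4.** $\mathrm{Run}_i(s,\ s^{\alpha_i}1^{\beta_i+1}r)$.
- **C5.** $\mathrm{Run}_i(s,\ s^{\alpha_i}1^j0r)$ with $0\le j<\beta_i$; or $\mathrm{Run}_i(s1s',\ s^{\alpha_i}1^j0r)$ with $0\le j<\alpha_i$.
- **C6.** $\mathrm{Run}_i(s,\varepsilon)$, where $\varepsilon$ is the null string and $i$ is not final.
- **C7.** $\mathrm{Run}_i(s,\varepsilon)$, where either $i$ is final of type 1 and $K=vwvv$, or $i$ is final of type 2 and $K=vvwv$.

Let $N=1^n$. Condition C1 fails exactly when $w=0$ or $w=01^{n_0}0\cdots1^{n_t}0$ with all $n_j$ positive. Consider the second case. Then C3 says that $n_0\ne n$, and C4 says that some $n_{j+1}$ exceeds $g(n_j)$. Condition C5 says that some $n_{j+1}$ is less than $g(n_j)$. Indeed, the nonnegative integers below $\alpha_ik+\beta_i$ are those of the form $\alpha_ik+j$ with $0\le j<\beta_i$, together with those of the form $\alpha_ik'+j$ with $0\le k'<k$ and $0\le j<\alpha_i$. Condition C6 says that $n_t$ is not final. Therefore C1 and C3–C6 all fail exactly when $w$ is 0 or a history for $n$.

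Suppose all the conditions fail and $K=K_\tau(u,w)$. If $w=0$, the failure of C2 gives $u\in0^+$, and so $K_1(u,w)=K_2(u,w)$. Otherwise $w$ is a history, and the failure of C7 shows that its type is $\tau$, so $n\in H_\tau$.

Suppose instead that $(K,w)$ is critical. Then C1–C6 fail, and C7 fails if $w=0$. If $w$ is a history and C7 holds, comparison of lengths and first letters gives $v=0$. This makes $K_1(0,w)=K_2(0,w)$, which is false. So all the conditions fail.

It remains to turn the conditions into constant-free clauses. Each of the finitely many alternatives has at most one equation for $K$, one for $N$, and two for $w$. In C7, replace $w$ in the equation for $K$ by its first expression in $\mathrm{Run}_i$. Use a fresh variable for each missing equation, so that each alternative becomes a quadruple of expressions. To account for null values, delete each subset of its variables in turn, and discard the results that have a null component. This gives finitely many clauses with constants.

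In each of these clauses, replace every constant $c$ by a new variable $\xi_c$, and put $\xi_0,\dots,\xi_{\sigma-1}$ in front as $\sigma$ further components. Add, for each pair among the first $\sigma$ components, a clause saying that they are equal. Add also, for each of these components, a clause saying that it is a product of two variables. Let $\Gamma$ be the resulting set.

A tuple $(a_0,\dots,a_{\sigma-1},K,N,w,w)$ satisfies no clause of $\Gamma$ exactly when $\pi:c\mapsto a_c$ is a permutation of $\Sigma$ and the quadruple obtained by applying $\pi^{-1}$ to $(K,N,w,w)$ meets none of C1–C7. We have $\pi^{-1}(a_1^n)=1^n$ and $\pi^{-1}K_\tau(u,w)=K_\tau(\pi^{-1}u,\pi^{-1}w)$. Both assertions follow. ∎

From now on $A$, $B$, and $\ell$ are those constructed in Section 3 from this $\Gamma$.

## 5. TWO COMPETING PATTERNS

The two kinds of patterns can be treated together. Choose a variable $z$ and define symbols $e,E$ by
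$$e=z,\quad E=z^*\quad\text{(star patterns)};\qquad\qquad e=0,\quad E=z^\circ\quad\text{(zero patterns)}.$$
In either case $h(E)$ is a positive power of $h(e)$, and every positive exponent is possible.

EXAMPLE 5.1. The patterns $E^3\,Exe\,y$ and $E^3\,exE\,y$ have the same language. Let $u=h(e)$. If $h(E)=u$, their images coincide. Otherwise both images have $u^6$ as a proper prefix. Either pattern generates every such string, by mapping $e$, $E$, and $x$ to $u$ and leaving the rest to $y$.

We insert $B$ before $y$, so that this second way of generating a string is subject to a test. Let $a_0,\dots,a_{\sigma-1},x,y,z$ now be distinct variables not occurring in $B$. Fix $n\ge1$. For $\lambda,\mu\in\{e,E\}$, put
$$A_{\lambda\mu}=A\bigl(a_0,a_1;\ (a_0,\dots,a_{\sigma-1},\ \lambda x\mu,\ a_1^n,\ x,\ x)\bigr).$$
These four patterns have a common length $M>\ell>|B|$. Each contains the factor $\lambda x\mu$ once, and contains no other occurrence of $e$ or $E$. Define
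$$P_{\lambda\mu}=E^M\,A_{\lambda\mu}\,B\,y,\qquad p_1=P_{Ee},\qquad p_2=P_{eE}.$$
We write $p_1(n),p_2(n)$ when $n$ varies. Their number of variables, denoted $k_0$, depends on $\sigma$ but not on $n$. Only one variable is marked, and in the star case there are no constants.

### Containment

For a pair $(K,w)$ critical for $n$, define
$$W(K,w)=0^{2M}\ A\bigl(0,1;(0,\dots,\sigma-1,K,1^n,w,w)\bigr)\ 1^{|B|+1}.$$

LEMMA 5.2. *Let $(K,w)$ be critical for $n$. Then $W(K,w)\in L(P_{\lambda\mu})$ if and only if $K=\bar\lambda w\bar\mu$, where $\bar e=0$ and $\bar E=00$. Every substitution $h$ with $h(P_{\lambda\mu})=W(K,w)$ has $h(E)=00$.*

*Proof.* If $K=\bar\lambda w\bar\mu$, map $e$ to 0, $E$ to 00, each $a_c$ to $c$, and $x$ to $w$. Map $y$ and the variables of $B$ to 1. The image is $W(K,w)$.

Conversely, suppose $h(P_{\lambda\mu})=W(K,w)=0^{2M}T$. The string $T$ begins with 1 and does not contain $0^{\ell+1}$. If $k>\ell$ and $\delta\delta$ is a prefix of $0^kT$, then $\delta\in0^*$, for otherwise the second copy of $\delta$ would place $0^k$ inside $T$. Applying this to $h(E)$, and noting that $h(E)^M$ must then fit in the initial run, we find that $h(E)$ is 0 or 00.

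Let $\delta=h(a_1a_0^\ell a_1)$. The string $h(A_{\lambda\mu})$ begins with $\delta\delta$ and ends with $\delta$.

Suppose $h(E)=0$. Then $h(A_{\lambda\mu})$ is a prefix of $0^MT$, so $\delta\in0^+$. Since $|\delta|\ge\ell+2$, the last copy of $\delta$ lies in the initial run $0^M$. Since $|h(A_{\lambda\mu})|\ge M$, it follows that $h(A_{\lambda\mu})=0^M$. But then $h(B)$ is a prefix of $T$, contrary to Lemmas 3.2(b) and 4.1(b).

Hence $h(E)=00$, and $h(A_{\lambda\mu})$ is a prefix of $T$. Lemma 3.1 gives $\delta=10^\ell1$, so $h(a_0)=0$ and $h(a_1)=1$. It also shows that each source in $A_{\lambda\mu}$ is mapped to the corresponding source in $T$. From row (1) we obtain $h(x)=w$ and $h(\lambda)\,w\,h(\mu)=K$. Finally, $h(e)$ is 0 or 00. The second value would give $|K|=|w|+4$, so $h(e)=0$. ∎

THEOREM 5.3. *For $\tau\in\{1,2\}$, we have $L(p_\tau)\subseteq L(p_{3-\tau})$ if and only if $n\notin H_\tau$.*

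*Proof.* If $n\in H_\tau$, let $w$ be a history of type $\tau$ for $n$. By Lemma 5.2, the string $W(K_\tau(0,w),w)$ belongs to $L(p_\tau)$ but not to $L(p_{3-\tau})$.

Now let $n\notin H_\tau$. Write $p_\tau=P_{\lambda\mu}$, so that $p_{3-\tau}=P_{\mu\lambda}$. Let $h$ be a substitution, with $h(e)=u$ and $h(E)=u^j$. If $j=1$, then $h(p_1)=h(p_2)$.

For $j\ge2$, begin defining $h'$ by mapping $e$, $E$, $x$, and all the $a_c$ to $u$. This is legal for both kinds of patterns, and it gives
$$h'(E^MA_{\mu\lambda})=u^{2M}.$$
The values of $y$ and of the variables of $B$ are still free.

If $j\ge3$, then $h(p_\tau)$ begins with $u^{3M}$. Map the variables of $B$ to $u$. Since $|B|<M$, a non-null suffix of $h(p_\tau)$ remains, and we assign it to $y$. Then $h'(p_{3-\tau})=h(p_\tau)$.

If $j=2$, let $w=h(x)$. Then $h(A_{\lambda\mu})=A(h(a_0),h(a_1);F)$, where
$$F=(h(a_0),\dots,h(a_{\sigma-1}),\,K_\tau(u,w),\,h(a_1)^n,\,w,\,w).$$
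If $F$ satisfies a clause, Lemma 3.2(a) lets us arrange $h'(B)=h(A_{\lambda\mu})$. Setting $h'(y)=h(By)$ then gives $h'(p_{3-\tau})=h(p_\tau)$. If $F$ satisfies no clause, Lemma 4.1(a) gives $K_1(u,w)=K_2(u,w)$, and so $h(p_1)=h(p_2)$. ∎

COROLLARY 5.4. *Over every finite alphabet of at least two letters, equality of languages is undecidable for constant-free star patterns and for zero patterns. This holds for patterns with $k_0$ variables, only one of which is marked.*

*Proof.* We have $L(p_1(n))=L(p_2(n))$ exactly when $n\notin H_1\cup H_2$. If this union were recursive, then iterating $g$ on its members would decide $H_1$, and there would be a recursive separator. ∎

In the relational patterns of [6], each variable occurs once, and the star relation imposes constraints $h(v)\in\{h(v')\}^*$. Two opposite constraints express equality. Thus the star patterns $p_1,p_2$ translate directly into that formalism, and its nonerasing equivalence problem is undecidable as well.

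### Patterns with the Same Language

An algorithm might avoid choosing between $p_1$ and $p_2$ by producing a third pattern whose language is always the smaller of the two. We now exclude this possibility.

LEMMA 5.5. *Let $0\le s<M$, let $i,j\in\{0,1\}$, and let $k_1,k_2,k_3\ge1$. If*
$$0^{M+s}\,1^{k_1}\,0^{1+i}\,1^{k_2}\,0^{1+j}\,1^{k_3}\in L(p_1),$$
*then $s=i=j=0$.*

*Proof.* Let the string be $h(p_1)$. It contains 01 just three times. Hence a factor that begins with 0 and has four disjoint occurrences contains no 1. This applies to $h(E)$, and since $M+s<2M$ we get $h(E)=h(e)=0$.

If $s>0$, it applies also to $\delta=h(a_1a_0^\ell a_1)$. As $|\delta|\ge3$, every copy of $\delta$ then lies in the initial run of 0's. But $h(A_{Ee})$ ends with $\delta$, so $|h(A_{Ee})|\le s<M$, a contradiction. Thus $s=0$.

Now $h(A_{Ee})$ contains at most four 0's, two of which are the images of $E$ and $e$. Each of $a_0,a_1,x$ occurs at least three times in $A_{Ee}$, so their images lie in $1^+$. The factor $a_1Exe\,a_0$ of $A_{Ee}$ therefore produces two isolated 0's. Hence $i=j=0$. ∎

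DEFINITION. A zero pattern is a *variant* of $p_\tau$ if it is a renaming of $p_\tau$. A star pattern is a *variant* of $p_\tau$ if, after renaming, it arises from $p_\tau$ by starring some occurrences, possibly none, of variables other than $z$.

It is decidable whether $r$ is a variant of $p_\tau$. If it is, then $L(p_\tau)\subseteq L(r)$.

THEOREM 5.6. *If $r$ is a pattern of the same kind as $p_1$ and $L(r)=L(p_1)$, then $r$ is a variant of $p_1$ or of $p_2$.*

*Proof.* By Lemma 2.1 we may assume that $r$ and $p_1$ have the same skeleton. Call the $M+2$ positions at which $p_1$ has $e$ or $E$ *special*.

Put $W_3=W(000,0)$ and $W_4=W(0000,0)$. Lemma 5.2 gives
$$W_3\in L(P_{\lambda\mu})\iff\lambda=\mu=e,\qquad\qquad W_4\in L(P_{\lambda\mu})\iff\lambda\ne\mu.$$
In particular, $W_4\in L(r)$ and $W_3\notin L(r)$.

(i) *Zero patterns.* The pattern $r$ agrees with $p_1$ outside the special positions, and each special position holds 0 or a marked symbol. If $r$ had no marked symbol, we would have $L(r)\subseteq L(P_{ee})$, contradicting $W_4\in L(r)$.

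Let $t^\circ$ be any marked symbol of $r$. Substitute 11 for $t$ and 1 for every other variable. The result has the shape displayed in Lemma 5.5, where $s$ counts the occurrences of $t^\circ$ among the first $M$ positions, and $s+i+j>0$. Hence $s=M$. So $t^\circ$ fills the first $M$ positions, and consequently it is the only marked symbol.

Thus $r$ is some $P_{\lambda\mu}$ with $t^\circ$ in place of $z^\circ$. Every substitution for $r$ gives one for $P_{\lambda\mu}$ with the same image, on assigning to $z$ the value of $t$. Take $h$ with $h(r)=W_4$. Lemma 5.2 shows that $\lambda\ne\mu$ and $|h(t)|=2$. Now $t^\circ$ occurs $M+1$ times and $|W_4|=|r|+M+1$, so every other symbol of $r$ has an image of length one. Therefore $t$ does not occur unmarked, and $r$ is a renaming of $p_1$ or $p_2$.

(ii) *Star patterns in which both $z$ and $z^*$ occur.* These two symbols occupy exactly the special positions. Map $z$ to 0, $z^*$ to 00, and every other symbol to 1. As in (i), Lemma 5.5 shows that $z^*$ fills the first $M$ positions. Hence $r$ arises from some $P_{\lambda\mu}$ by starring occurrences of other variables, and $L(P_{\lambda\mu})\subseteq L(r)$. We have $(\lambda,\mu)\ne(E,E)$ because $z$ occurs unmarked, and $(\lambda,\mu)\ne(e,e)$ because $W_3\notin L(r)$. So $r$ is a variant of $p_1$ or $p_2$.

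(iii) *Star patterns with the same symbol $\omega\in\{z,z^*\}$ at all special positions.* We show that $L(r)\subseteq L(P_{ee})$, which contradicts $W_4\in L(r)$. Write
$$r=\omega^M\,r_1\,\omega\,r_2\,\omega\,r_3,\qquad p_1=E^M\,q_1\,E\,q_2\,e\,q_3,$$
where $z$ occurs in no $r_i$ or $q_i$, marked or unmarked.

Let $h$ be any substitution and put $u_i=h(r_i)$. Choose $k$ greater than every $|u_i|$, and let $\zeta=10^k1$. The string
$$T=\zeta^M\,u_1\,\zeta\,u_2\,\zeta\,u_3$$
belongs to $L(r)$, so $T=h'(p_1)$ for some substitution $h'$.

Since $h'(E)$ is a power of $h'(e)$, the string $T$ contains at least $M+2$ disjoint copies of $h'(e)$, the first two of which form a prefix. Lemma 3.1, with $J=M$, gives $h'(e)=\zeta$. There are only $M+2$ occurrences of $\zeta$ in $T$. It follows that $h'(E)=\zeta$ and that $h'(q_i)=u_i$ for $i=1,2,3$.

Now alter $h'$ so that both $z$ and $z^*$ receive $h(\omega)$. The image of $P_{ee}$ is then $h(r)$, as required. ∎

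## 6. FINDING A DESCRIPTIVE PATTERN

In the next three results, $\Sigma$ is any finite alphabet of at least two letters. The class $Q$ consists of all star patterns, or all zero patterns, or all patterns of one of these kinds with at most $k$ variables, for a fixed $k\ge k_0$. Every sample has a descriptive pattern within $Q$, because it lies in a finite, nonzero number of the languages.

THEOREM 6.1. *Let $D$ be any function that assigns to each sample a pattern descriptive of it within $Q$. Then $D$ computes a separator. In particular, $D$ is not computable.*

*Proof.* Given $n$, construct $p_1$ and $p_2$. For $t\ge|p_1|$, let $S_t$ consist of the strings of length at most $t$ in $L(p_1)\cap L(p_2)$. This set is computable from $n$ and $t$. It is nonempty because the two patterns have the same shortest strings.

For $t=|p_1|,|p_1|+1,\dots$, perform the following steps.

1. If $g^t(n)$ is final of type $\tau$, answer $\tau$ and stop.
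2. If $D(S_t)$ is a variant of $p_\tau$ for some $\tau$, answer $3-\tau$ and stop.

The procedure always stops. If $n\in H_1\cup H_2$, the first step ensures this. Otherwise $L(p_1)=L(p_2)$ by Theorem 5.3. A pattern generating $S_t$ has length at most $|p_1|$, and there are finitely many languages of such patterns. Each of them that does not contain $L(p_1)$ fails to contain $S_t$ once $t$ is large. For large $t$, therefore, $L(D(S_t))\supseteq L(p_1)$. Since $p_1\in Q$ and $D(S_t)$ is descriptive, equality holds. By Theorem 5.6 the second step applies.

Suppose $n\in H_\tau$. Then $n\notin H_{3-\tau}$, and Theorem 5.3 gives
$$S_t\subseteq L(p_{3-\tau})\subsetneq L(p_\tau).$$
No variant of $p_\tau$ is descriptive of $S_t$, since its language contains $L(p_\tau)$. Whichever step stops the procedure, the answer is thus $\tau$.

The set of $n$ with answer 1 contains $H_1$ and is disjoint from $H_2$. It therefore computes a separator. ∎

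This lower bound is exact.

THEOREM 6.2. *Descriptive patterns within $Q$ can be found relative to an oracle if and only if that oracle computes a separator, equivalently, a complete consistent extension of Peano arithmetic.*

*Proof.* Theorem 6.1 gives one direction. For the other, order $\Sigma^+$ by length and then lexicographically. Of two different languages, call *larger* the one that contains the first string on which they differ. This is a linear order extending proper containment.

Given patterns $p,q$, we can write a program that ignores its input and searches for the first string on which $L(p)$ and $L(q)$ differ. It outputs 0 if that string is in $L(p)$, and 1 if it is in $L(q)$. If the languages differ, asking a separator about the index of this program tells us which is larger. If they are equal, either answer will do.

List, up to renaming, the patterns of $Q$ that generate the sample. Repeatedly compare two and discard the one reported larger. The last survivor has the least language in the linear order, so it is descriptive. ∎

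In particular, by [8], some oracle finds descriptive patterns without being able to solve the halting problem.

### Inference from Positive Data

An inference machine reads an enumeration of a language and outputs guesses. It *identifies* the language if, on every enumeration, its guesses converge to a correct one. It is *conservative* if it never abandons a guess whose language contains all the strings read so far. For ordinary patterns there is a conservative machine that guesses patterns and identifies all their languages [1, Section 4].

THEOREM 6.3. *The languages of $Q$ are all identified by some computable machine whose guesses are patterns of $Q$, but by no conservative such machine.*

*Proof.* Angluin [2] showed that a uniformly recursive family of nonempty languages is identifiable, using indices of that family, if each string belongs to only finitely many of its languages. This gives the first assertion.

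Suppose a conservative machine identifies all the languages of $Q$. Given $n$, feed it an effective enumeration of $L(p_1)\cap L(p_2)$. By Theorem 5.3, this is one of $L(p_1)$ and $L(p_2)$. In parallel, iterate $g$ on $n$. Answer $\tau$ if a final number of type $\tau$ appears first, and answer $3-\tau$ if the machine first guesses a variant of $p_\tau$.

If $n\notin H_1\cup H_2$, the machine eventually guesses a pattern for $L(p_1)$, which is a variant by Theorem 5.6. So the procedure always stops. If $n\in H_\tau$, the language being enumerated is $L(p_{3-\tau})\subsetneq L(p_\tau)$. A variant of $p_\tau$ would be a wrong guess that is never abandoned, so none is guessed, and the answer is $\tau$. This yields a recursive separator, a contradiction. ∎

### Other Length-Preserving Operations

A map $\varphi_0:\Sigma\to\Sigma$ extends to strings in two ways. Applying it letter by letter gives a *homomorphism*, and reversing the result gives an *antihomomorphism*. Zeroing comes from a constant map, and reversal is the antihomomorphism that comes from the identity.

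THEOREM 6.4. *Let $|\Sigma|\ge2$, and let $\varphi$ be a length-preserving homomorphism or antihomomorphism other than reversal. Descriptive patterns within the class of all $\varphi$-patterns can be computed if and only if $\varphi_0$ is not constant. Equality of languages is decidable under exactly the same condition.*

*Proof.* If $\varphi_0$ is constant, rename its value 0 and apply Corollary 5.4 and Theorem 6.1. If $\varphi$ is the identity, the patterns are in effect ordinary, and Theorems 3.5 and 4.1 of [1] apply. Assume then that $\varphi_0$ is neither constant nor the identity. We claim that $L_0(p)$ determines $L(p)$.

A position holds a constant exactly when its letter is the same throughout $L_0(p)$. For two other positions, consider the set of pairs of letters that they display. If their variables differ, this set is a Cartesian product. If they involve the same variable, it is the graph of a nonconstant function, or the transpose of one, and so is not a product. Thus $L_0(p)$ determines the constants and the set of positions of each variable.

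Fix a variable and project $L_0(p)$ onto its positions. We show that this projection determines the tuples of strings that substitutions can place there.

If the occurrences are all unmarked or all marked, the projection is $\{(c,\dots,c):c\in C\}$, where $C$ is $\Sigma$ or $\varphi_0(\Sigma)$ respectively. In both cases the possible tuples are $(v,\dots,v)$ with $v\in C^+$.

If both kinds occur, the projection is not of this form, since $\varphi_0$ is not the identity. Two positions are then of the same kind exactly when they always agree, so only the choice of which kind is marked remains. If both choices give the same projection, the graph of $\varphi_0$ is symmetric. Then $\varphi_0$, and hence $\varphi$, is an involution, and the two choices give the same tuples of strings. This proves the claim, and with it the decidability of equality.

Given a sample $S$, consider the patterns of greatest length that generate it, and choose among them a pattern $p$ with $L_0(p)$ minimal under containment. Suppose $S\subseteq L(q)\subseteq L(p)$. Then $|q|\ge|p|$, so $|q|=|p|$ and $L_0(q)\subseteq L_0(p)$. Minimality gives $L_0(q)=L_0(p)$, and the claim gives $L(q)=L(p)$. Hence $p$ is descriptive. ∎

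## 7. REMARKS

Up to the names of the letters, the only length-preserving homomorphisms and antihomomorphisms outside the positive part of Theorem 6.4 are the two that are named in [1]. We have shown that zeroing makes the problem unsolvable, and we have not settled reversal. Our construction needs a marked symbol that can stretch into a power of another symbol, which reversal does not provide.

The constant $k_0$ comes from a universal register machine, and we have not tried to make it small. Our results therefore place no obstacle in the way of extending the one-variable algorithm of [1, Section 6]. The least number of variables at which descriptive patterns cease to be computable remains to be determined.

The nonerasing convention is used in Lemma 2.1 and in the finiteness argument of Theorem 6.1. We make no claim about the version in which $x^*$ may be null.

Finally, the proof of Theorem 6.1 uses only that $Q$ is a class of star patterns, or of zero patterns, containing every $p_1(n)$ and $p_2(n)$, and it consults $D$ only on samples that these patterns generate. The lower bound thus persists if only one variable may be marked, or if star patterns must be constant-free.
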